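# The Minimax Planning Loss and a Cube-Root Law for the Planning Horizon

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jiang, Kulesza, Singh, and Lewis bounded the loss of planning in a model estimated from $n$ samples per state-action pair, and argued that a short horizon prevents overfitting. In the sharpest later bound, the complexity term is $\log(|S||A|)$ whatever the horizon. We replace that term by a channel capacity. The capacity is at most the complexity term of either bound, and from a given initial distribution it is at most the horizon times $\log|A|$. We then determine the minimax planning loss from a given initial distribution, up to universal constants, as a function of $n$, $|S|$, $|A|$, the evaluation horizon, and the span $B$ of the optimal value function. In large state spaces the loss per step is $(B^2\log|A|/n)^{1/3}$, and it is attained by planning to depth $(Bn/\log|A|)^{1/3}$. On the same class of problems, exact planning can have constant loss under every guidance discount factor.

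**Categories and Subject Descriptors:** I.2.8 [Problem Solving, Control Methods, and Search]

**Keywords:** Certainty equivalence; planning depth; overfitting; minimax rates

## 1. INTRODUCTION

An agent that plans in an estimated model may choose how far to look ahead. Jiang et al. [1] proposed that this choice controls statistical complexity. Let $H_e$ be the evaluation horizon and $H\le H_e$ the planning horizon. Their main bound (Theorem 2 of [1]) says that, with probability $1-\delta$, the planning loss is at most

$$(H_e-H)+H^2\sqrt{\frac2n\log\frac{2|S||A||\Pi_{R,\gamma}|}{\delta}},\tag{1}$$

where $\Pi_{R,\gamma}$ is the set of policies that can be optimal at horizon $H$. The best later result we know, due to Zurek and Chen [2], lowers the second term to $37\sqrt{H^3\log(16|S||A|/\delta)/n}$.

That improvement weakens the original explanation. Its complexity term no longer involves the horizon, and shortening the horizon improves the guarantee by at most a constant factor. It also becomes vacuous once $\log|S|$ is comparable to $n/H$.

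In this paper we improve both bounds and find the best planning horizon. For the planner of [1], we replace $\log(|S||A|)$ by a capacity that measures how precisely a policy can steer the agent. For a planner of finite depth, we prove a U-shaped bound that does not involve $|S|$. Matching lower bounds show that the two planners together are minimax optimal. In large state spaces, the best depth grows as $n^{1/3}$, and reducing the discount factor is no substitute for limiting the depth.

Section 2 fixes notation. Sections 3 and 4 develop the capacity bound, Section 5 treats finite depth, and Section 6 gives the minimax loss and the optimal horizon.

## 2. PRELIMINARIES: MDP PLANNING

Let $M=\langle S,A,T,R,\gamma_e\rangle$ be a finite MDP with $|A|\ge2$, known rewards in $[0,1]$, and evaluation discount factor $\gamma_e<1$. As in [1], a planner outputs a policy $\pi:S\to A$. We write $V^\pi_{M,\gamma}$ and $V^*_{M,\gamma}$ for values under discount $\gamma$, and

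$$H=\frac1{1-\gamma},\qquad H_e=\frac1{1-\gamma_e},\qquad Tf(s,a)=\sum_{s'}T(s,a,s')f(s').$$

The span of $f$ is $\mathrm{sp}(f)=\max f-\min f$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

**Certainty-equivalence control.** We draw $n$ successors of each state-action pair, all independently. Their frequencies $\widehat T$ define the model $\widehat M$. For a guidance discount factor $\gamma\le\gamma_e$, let $\pi^*_{\widehat M,\gamma}$ be any optimal policy of $\widehat M$ under $\gamma$. The set $\Pi_{R,\gamma}$ contains the policies that are optimal under $R$ and $\gamma$ for some transition function.

**Evaluation.** The per-step loss from an initial distribution $\rho$ is

$$\ell(\pi,\rho)=(1-\gamma_e)\,\big\langle\rho,\;V^*_{M,\gamma_e}-V^\pi_{M,\gamma_e}\big\rangle\in[0,1].$$

The quantity bounded in (1) is the maximum of $H_e\,\ell$ over point masses $\rho$.

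**Span.** For $B\ge1$, we say that $M$ has span at most $B$ if $\mathrm{sp}(V^*_{M,\gamma_e})\le B$. Every MDP has span at most $H_e$. The span is much smaller when the agent can recover quickly from a mistake.

## 3. PLANNING HORIZON & CAPACITY

A planner overfits by steering toward state-action pairs whose samples happen to look favorable. We therefore measure complexity by how much the choice of policy can change where the agent spends its time. Let

$$d^{\pi,\rho}_\gamma(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,\,a_t=a)$$

be the occupancy of $\pi$ from $\rho$ in the true MDP. For a finite set $I$ of initial distributions, define the *capacity*

$$\mathcal C_\gamma(I)=\min_{\mu}\ \max_{\rho\in I,\ \pi\in\Pi_{R,\gamma}}\mathrm{KL}\big(d^{\pi,\rho}_\gamma\,\|\,\mu\big),$$

where $\mu$ ranges over distributions on $S\times A$.

**Theorem 1.** *Let $k=\sum_{s'}\max_{s,a}T(s,a,s')$, so that $k\le|S|$. Then:*

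1. $\mathcal C_\gamma(I)\le(1-\gamma)\log|S|+\gamma\log k+\log|A|\le\log(|S||A|)$.
2. $\mathcal C_\gamma(I)\le\log|I|+\log|\Pi_{R,\gamma}|$.
3. $\mathcal C_\gamma(I)\le\log|I|+H\log|A|$.

Claims 1 and 2 place the capacity below the complexity terms of [2] and [1]. Claim 3 says that each step of horizon costs at most $\log|A|$, however many states there are.

PROOF OF CLAIM 1. Write $d^{\pi,\rho}_\gamma=(1-\gamma)q_0+\gamma q$, where $q_0$ is the law at time zero and $q$ is a mixture of the later laws. Let $\mu_0$ be uniform, and let $\mu_1(s',a')=\max_{s,a}T(s,a,s')/(k|A|)$. Then $q_0\le|S||A|\mu_0$ and $q\le k|A|\mu_1$. Take $\mu=(1-\gamma)\mu_0+\gamma\mu_1$ and use the joint convexity of KL. □

PROOF OF CLAIM 2. Take $\mu$ to be the average of the $|I||\Pi_{R,\gamma}|$ occupancies. □

PROOF OF CLAIM 3. The law of $(s_t,a_t)$ under $\pi$ is at most $|A|^{t+1}$ times its law under uniformly random actions. By joint convexity, the divergence between the two occupancies is at most $\sum_t(1-\gamma)\gamma^t(t+1)\log|A|=H\log|A|$. Averaging the random policy's occupancy over $\rho\in I$ adds at most $\log|I|$. □

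## 4. PLANNING LOSS BOUND

Our first bound concerns the same planner and data as (1).

**Theorem 2.** *Fix $\gamma\le\gamma_e$, $I$, and $\delta\in(0,1)$. Let $L=\mathcal C_\gamma(I)+\log(16/\delta)$ and $B_\gamma=\max\{1,\mathrm{sp}(V^*_{M,\gamma})\}$. With probability at least $1-\delta$, for all $\rho\in I$,*

$$H_e\,\ell(\pi^*_{\widehat M,\gamma},\rho)\le(H_e-H)+H\varepsilon,$$

*where*

$$\varepsilon=\min\left\{123\sqrt{\frac{HL}n},\ \ 91\sqrt{\frac{B_\gamma L}n}+1024\frac{HL}n\right\}.$$

Appendix A contains the proof. When $I$ is the set of point masses, Theorem 2 implies both (1) and the bound of [2], up to constants. By Claim 1, its complexity term can be smaller than $\log(|S||A|)$ by a factor of order $H$ even in that case. For a single initial distribution, the second term is at most

$$123\sqrt{\frac{H^3}{n}\Big(\min\big\{\log(|S||A|),\ \log|\Pi_{R,\gamma}|,\ H\log|A|\big\}+\log\frac{16}\delta\Big)},$$

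which stays bounded as $|S|\to\infty$.

## 5. PLANNING DEPTH BOUND

The term $H_e-H$ makes Theorem 2 uninformative when $H\ll H_e$. With a small span, one might hope that a small $\gamma$ gives both low bias and low complexity. Section 6 shows that it does not. When nearby rewards tie, an exact discounted planner follows arbitrarily small differences from far away, so it still searches a huge set of states. We therefore limit the depth itself.

**Tapered planning.** For an integer $K\ge1$, let $w_t=(1-t/K)^2$. Set $U_K=0$ and compute

$$U_t(s)=\max_a\big\{w_tR(s,a)+\gamma_e\widehat TU_{t+1}(s,a)\big\},\qquad t=K-1,\dots,0.\tag{2}$$

Let $\widehat Q=R+\gamma_e\widehat TU_1$. For each state, draw an independent tolerance $\xi_s$ uniformly from $[0,1/K]$. Define $\widehat\pi_K(s)$ as the first action, in a fixed order, with $\widehat Q(s,a)\ge U_0(s)-\xi_s$.

The result is an ordinary policy $S\to A$. Its action at $s$ uses only samples within $K$ steps of $s$, so it can be computed on demand.

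**Theorem 3.** *Let $M$ have span at most $B$. Fix $\rho$, $K$, and $\delta\in(0,1)$, and let*

$$L=\log\big(18K^5|A|^{2K+2}H_e/\delta\big)\ \asymp\ K\log|A|+\log(H_e/\delta).$$

*With probability at least $1-\delta$,*

$$\ell(\widehat\pi_K,\rho)\le78\,\frac BK+90\sqrt{\frac{BL}n}+960\,\frac{KL}n.$$

Appendix B contains the proof. The first term decreases with depth and the others increase. The number of states is absent. The evaluation horizon enters only through its logarithm, even though the policy acts on the same data for about $H_e$ steps.

## 6. OPTIMAL PLANNING HORIZON

### 6.1 The minimax loss

Let $\mathcal L^*=\inf\sup\mathbb E\,\ell(\widehat\pi,\rho)$. The supremum is over initial distributions and MDPs on $S,A$ with span at most $B$. The infimum is over all procedures, possibly randomized, that see $R,\rho,B,\gamma_e$ and the samples and output a policy $\widehat\pi:S\to A$.

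**Theorem 4.** *Let $|S|\ge6$, $H_e\ge2$, $1\le B\le H_e$, and $n\ge1$. Put $K_*=\lceil(Bn/\log|A|)^{1/3}\rceil$ and*

$$\Lambda=\min\big\{\log(|S||A|),\ \ H_e\log|A|,\ \ K_*\log|A|+\log H_e\big\}.$$

*Then*

$$\mathcal L^*\asymp\min\left\{1,\sqrt{\frac{B\Lambda}n}\right\}.$$

Appendix C contains the proof. When $B\Lambda\le n$, the following planners attain the rate, with $H_*=\sqrt{Bn/\Lambda}$.

| Smallest term in $\Lambda$ | Optimal planner |
|---|---|
| First | Certainty equivalence with $H=\min\{H_e,H_*\}$ |
| Second | Certainty equivalence with $H=H_e$ |
| Third | Tapered planning with $K=\lceil H_*\rceil$ |

The first row is the rate known from [2]. To our knowledge the other two are new. In particular, if $K_*\le H_e\le|A|^{K_*}\le|S|$, then

$$\mathcal L^*\asymp\min\left\{1,\Big(\frac{B^2\log|A|}n\Big)^{1/3}\right\}.$$

### 6.2 Depth versus discount

The next theorem shows that both sides of the U-shape occur, and that discounting alone cannot attain this rate.

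**Theorem 5.** *Let $H_e\ge2$, $1\le B\le H_e$, and $n\ge256B\log|A|$. Each claim below holds for some finite MDP with span at most $B$ and some initial state.*

1. *Even when $\gamma$ is chosen in hindsight,*
$$\mathbb E\min_{0\le\gamma\le\gamma_e}\ell(\pi^*_{\widehat M,\gamma},\rho)\gtrsim\min\Big\{1,\sqrt{BH_e\log|A|/n}\Big\}.$$
2. *For any given $K\le H_e$,*
$$\mathbb E\,\ell(\widehat\pi_K,\rho)\gtrsim\min\Big\{1,\ B/K+\sqrt{BK\log|A|/n}\Big\}.$$

Appendix D contains the proof. For an example, fix $B$ and $|A|$, let $H_e=n$, and leave $|S|$ unrestricted. The best guidance discount factor then has worst-case loss bounded away from zero. Tapered planning has loss $O(n^{-1/3})$, and a depth $K\le H_e$ achieves this if and only if $K$ is of order $n^{1/3}$.

## 7. RELATED WORK

Petrik and Scherrer [3] showed that a lower discount factor can offset approximation error, and Jiang et al. [1] treated estimation error. Structural refinements appear in [4, 5]. The estimation term was sharpened in [6, 7, 8, 9] and then in [2], which also gives the optimal span-based rate for average reward. These sample bounds all contain $\log|S|$. For the maximum loss over all initial states, [2] shows that this factor is necessary in the worst case. Sparse sampling [10] has guarantees free of $|S|$, but draws fresh samples throughout its search tree.

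We use several ideas from earlier work. Our capacity is a form of empowerment [11, 12], and bounding selection bias by relative entropy follows [13]. Fixing the value at one state to remove statistical dependence is due to Agarwal et al. [7]. Zurek and Chen [2] also use monotonicity in that value to avoid a covering argument. Lemma 1 is a version of the total-variance argument of [6]. The weights in (2) are essentially those of anchored value iteration, whose $B/K$ convergence rate is due to Lee and Ryu [14]; see [15] for a sampled version. Choosing the first action within a random tolerance follows Li et al. [8]. Our lower bounds use standard two-state components and trees, as in [16, 2].

## 8. CONCLUSION

The statistical cost of planning is controlled by how many destinations the planner can choose among. This gives a sharper bound for certainty equivalence, the minimax loss up to constants, and an optimal depth of order $n^{1/3}$ in large state spaces.

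Theorems 3–5 concern an initial distribution fixed before the data are drawn, and the lower bounds concern deterministic stationary output policies. We assume known rewards, use $B$ to tune the horizon, and have not optimized constants.

## APPENDIX

## A. PROOF OF THEOREM 2

We regard functions of $s$ as functions of $(s,a)$. Define

$$\Gamma f(s,a)=\sum_{s'}T(s,a,s')\big(f(s')-f(s)\big)^2,$$

and define $\widehat\Gamma$ likewise from $\widehat T$. For the discount $\gamma$ under discussion, let $V^*=V^*_{M,\gamma}$, let $\pi^*$ be an optimal policy, and set

$$h=V^*-\min V^*,\qquad\widetilde R=R-(1-\gamma)\min V^*,\qquad\Delta=h-\gamma Th-\widetilde R.$$

Then $|\widetilde R|\le1$. The gap $\Delta=V^*-R-\gamma TV^*$ is nonnegative and vanishes on $\pi^*$. Every occupancy $d=d^{\pi,\rho}_\gamma$ satisfies

$$\mathbb E_d[f-\gamma Tf]=(1-\gamma)\langle\rho,f\rangle,\qquad\mathbb E_d\Delta=(1-\gamma)\langle\rho,V^*-V^\pi_{M,\gamma}\rangle\le1.\tag{3}$$

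**Lemma 1.** *If $h\le B$, then for every $f:S\to\mathbb R$,*

$$\gamma\,\mathbb E_d\Gamma(h+f)\le8B+4\|f\|_\infty\,\mathbb E_d|f-\gamma Tf|.$$

PROOF. Expanding the square gives, for any transition function,

$$\gamma\Gamma f\le\gamma T(f^2)-f^2+2f(f-\gamma Tf).\tag{4}$$

By (3), $\mathbb E_d[\gamma T(f^2)-f^2]\le0$, so $\gamma\mathbb E_d\Gamma f\le2\mathbb E_d[f(f-\gamma Tf)]$. Applied to $h$, the right side is $2\mathbb E_d[h(\widetilde R+\Delta)]\le4B$. Finally, $\Gamma(h+f)\le2\Gamma h+2\Gamma f$. □

**Lemma 2.** *Let $\mathcal G$ be a family of functions $S\to[-b,b]$ that is totally ordered pointwise. Let $\widehat P$ be the empirical law of $n$ independent draws $X_i$ from $P$, and let $0<\lambda\le1/b$. Then*

$$Z=\sup_{g\in\mathcal G}\big\{|(\widehat P-P)g|-\lambda P(g^2)\big\}\quad\text{satisfies}\quad\mathbb E\,e^{\lambda nZ/16}\le16.$$

PROOF. First suppose the functions are nonnegative. Put $\theta=\lambda/8$ and $\tau=\log2/(4\theta^2n)$. For each $j\ge1$ for which $\mathcal G_j=\{g:P(g^2)\le j\tau\}$ is nonempty, let

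$$Z_j=\sup_{g\in\mathcal G_j}|(\widehat P-P)g|,\qquad\bar g=\sup_{g\in\mathcal G_j}g.$$

The order is total and $S$ is finite, so $\bar g$ is a limit of members of $\mathcal G_j$. Hence $P(\bar g^2)\le j\tau$.

Take independent random signs $\sigma_i$ and uniform variables $u_i\in[0,1]$. Then $g(X_i)$ is the mean over $u_i$ of $\bar g(X_i)\mathbb 1\{u_i\bar g(X_i)\le g(X_i)\}$. Symmetrization and Jensen's inequality give

$$\mathbb E e^{\theta nZ_j}\le\mathbb E\exp\Big(2\theta\sup_{g\in\mathcal G_j}\Big|\sum_{i:\ u_i\bar g(X_i)\le g(X_i)}\sigma_i\bar g(X_i)\Big|\Big).$$

Given the $X_i$ and $u_i$, the index sets are nested, so these sums are partial sums in a fixed order. Lévy's inequality [17] bounds the tail of the largest absolute partial sum by twice the tail of the absolute full sum. Using $\cosh y\le1+y^2$ for $|y|\le1$,

$$\mathbb E e^{\theta nZ_j}\le4\big(P\cosh(2\theta\bar g)\big)^n\le4e^{4\theta^2nj\tau}=4\cdot2^j.$$

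Since $Z\le\sup_j\{Z_j-\lambda(j-1)\tau\}$, we obtain $\mathbb Ee^{\lambda nZ/8}\le\sum_{j\ge1}4\cdot2^j\,4^{-(j-1)}=16$.

In general $Z\le Z_++Z_-$, where $Z_\pm$ are the suprema for the positive and negative parts. Both families are totally ordered, so Cauchy–Schwarz completes the proof. □

**Lemma 3.** *With $\varepsilon$ as in Theorem 2 and $\widehat\pi=\pi^*_{\widehat M,\gamma}$, with probability at least $1-\delta$ we have $\langle\rho,V^*-V^{\widehat\pi}_{M,\gamma}\rangle\le H\varepsilon$ for all $\rho\in I$.*

PROOF. Let $\widehat V=V^*_{\widehat M,\gamma}$ and $\lambda=\min\{\sqrt{2L/(B_\gamma n)},\,1/(16H)\}$.

Fix $s$. For $u\in[0,H]$, let $F_u:S\to[0,H]$ be the function that equals $u$ at $s$ and satisfies the Bellman optimality equation of $\widehat M$ at every other state. This family does not depend on the samples at $s$, and $\widehat V=F_{\widehat V(s)}$.

For $c\ge0$, the function $F_u+c$ is a supersolution of the equations defining $F_{u+c}$, so $F_{u+c}\le F_u+c$. The functions $F_u-u$ are therefore totally ordered. Applying Lemma 2 to them, conditionally on the other states' samples, shows that

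$$Z=|(\widehat T-T)\widehat V|-\lambda\Gamma\widehat V$$

satisfies $\mathbb Ee^{\lambda nZ(s,a)/16}\le16$ at every pair.

Let $\mu$ attain the capacity. By Markov's inequality, with probability at least $1-\delta$ we have $\mathbb E_\mu e^{\lambda nZ/16}\le16/\delta$. On this event, the inequality $\mathbb E_dg\le\mathrm{KL}(d\|\mu)+\log\mathbb E_\mu e^g$ gives

$$\mathbb E_dZ\le16L/(\lambda n)$$

for all $d=d^{\pi,\rho}_\gamma$ with $\pi\in\Pi_{R,\gamma}$ and $\rho\in I$. Both $\pi^*$ and $\widehat\pi$ belong to $\Pi_{R,\gamma}$.

Put $f=\widehat V-V^*$, $\psi=\gamma(\widehat T-T)\widehat V$, and $\widehat\Delta=\widehat V-R-\gamma\widehat T\widehat V\ge0$. Then $\|f\|_\infty\le H$ and

$$f-\gamma Tf=\widehat\Delta-\Delta+\psi.$$

For either policy, let $X=\mathbb E_d|\psi|$ and $Y=\mathbb E_d[\Delta+\widehat\Delta]$. With $\alpha=8\lambda B_\gamma+16L/(\lambda n)$, Lemma 1 gives $X\le\alpha+(X+Y)/4$, that is, $X\le(4\alpha+Y)/3$. We now apply (3) twice.

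- Under $\pi^*$ we have $\Delta=0$, so $(1-\gamma)\langle\rho,f\rangle\ge Y-X\ge-4\alpha/3$.
- Under $\widehat\pi$ we have $\widehat\Delta=0$, so $(1-\gamma)\langle\rho,f\rangle\le X-Y\le(4\alpha-2Y)/3$.

Thus under $\widehat\pi$,

$$\mathbb E_d\Delta=Y\le4\alpha\le91\sqrt{B_\gamma L/n}+1024HL/n.$$

The bound $123\sqrt{HL/n}$ follows from $Y\le1$, $B_\gamma\le H$, and $\min\{1,x\}\le\sqrt x$. □

**Proof of Theorem 2.** As in [1], every policy satisfies $0\le V^\pi_{M,\gamma_e}-V^\pi_{M,\gamma}\le\sum_t(\gamma_e^t-\gamma^t)=H_e-H$. Hence

$$V^*_{M,\gamma_e}-V^{\widehat\pi}_{M,\gamma_e}\le(H_e-H)+V^*_{M,\gamma}-V^{\widehat\pi}_{M,\gamma},$$

and Lemma 3 applies. □

## B. PROOF OF THEOREM 3

In this appendix $\gamma=\gamma_e$. For $1\le t\le K$, let

$$v_t=w_{t-1}-w_t=\frac{2(K-t)+1}{K^2}\le\frac2K.$$

**Lemma 4.** *Let $K\ge2$. There are $c_1,\dots,c_{K-1}\ge0$ with*

$$c_1\ge\frac2K,\qquad\sum_jc_jw_j\le\frac4K,\qquad\sum_jc_j\sum_{t\ge j}w_t\le1,$$

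*such that the following holds when (2) is run with any rewards in $[-1,1]$. If $s_1=y,s_2,\dots$ follows the maximizing actions of $U_1,U_2,\dots$ in $\widehat M$, then*

$$U_0(y)-U_1(y)\ge-K^{-2}+\sum_jc_j\gamma^{j-1}\,\mathbb E\,U_j(s_j).$$

PROOF. For $1\le t<K$, the ratio $\eta_t=v_t/w_t=2/(K-t)+1/(K-t)^2$ is increasing. Set $\eta_0=0$ and $c_j=\eta_j-\eta_{j-1}$. Then $c_1\ge 2/K$ and $\sum_jc_j\sum_{t\ge j}w_t=\sum_{t<K}v_t\le1$. Also

$$\sum_jc_jw_j=\sum_j\eta_jv_{j+1}=\sum_{i=1}^{K-1}\frac{4i^2-1}{i^2K^2}\le\frac4K.$$

Extend the trajectory by any action at index $K$, and call its rewards $r_t$. The same actions are feasible for $U_0$, so $U_0(y)-U_1(y)\ge\mathbb E\sum_{t=1}^K\gamma^{t-1}v_tr_t$. The last term is at least $-K^{-2}$. The other terms sum to

$$\sum_jc_j\gamma^{j-1}\sum_{t\ge j}\gamma^{t-j}w_tr_t,$$

and the inner sum has conditional mean $U_j(s_j)$. □

Set

$$\lambda=\min\Big\{\sqrt{L/(Bn)},\ \frac1{32K}\Big\},\qquad\zeta=2\lambda+\frac{5L}{\lambda n}.$$

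We may assume $K\ge78B$ and $\zeta\le1$, since otherwise the claimed bound exceeds one. Note that $L\ge K$. Call a state $s$ *good* if, at every pair $(s,a)$,

$$|(\widehat T-T)h|\le\lambda\widehat\Gamma h+\zeta\qquad\text{and}\qquad|(\widehat T-T)U_1|\le\lambda\Gamma U_1+\zeta.\tag{5}$$

Otherwise call it *bad*.

**Lemma 5.** *Given the samples at all other states, $s$ is bad with probability at most $6|A|e^{-L}$.*

PROOF. Fix $a$, and write $P,\widehat P$ for the rows of $T,\widehat T$ at $(s,a)$. Let $g=\pm(h-h(s))$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$,

$$\mathbb E\exp\big(n\lambda(\widehat P-P)g-n\lambda^2\widehat P(g^2)\big)\le1.$$

The first condition in (5) therefore fails with probability at most $2e^{-L}$.

For the second, consider sequences $u=(u_1,\dots,u_K)$ with $u_K=0$ and $0\le u_t-u_{t+1}\le1$. The sequence $(U_t(s))_t$ is one of them. Indeed, $U_t$ and $U_{t+1}$ maximize objectives whose difference, $\mathbb E\sum_i\gamma^iv_{t+i+1}r_i$, lies in $[0,1]$ for every policy.

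Let $F^u$ be the function $U_1$ obtained from (2) when the value at $s$ is overwritten by $u_t$ at each stage $t$. It takes values in $[0,K]$ and does not depend on the samples at $s$. It equals $U_1$ when $u=(U_t(s))_t$. Moreover, $u\le u'\le u+c$ implies $F^u\le F^{u'}\le F^u+c$.

Round $u$ down to $u^j=2^{-j}\lfloor2^ju\rfloor$. Successive entries of $u^0$ differ by $0$ or $1$, so $u^j$ takes at most $2^{K(j+1)}$ values.

For $g=\pm(F^{u^0}-F^{u^0}(s))$, apply Chernoff's method with parameter $\lambda/2$, using $e^y\le1+y+y^2$ for $|y|\le1$. Except with probability $2\cdot2^Ke^{-2L}\le2e^{-L}$, every $u^0$ satisfies

$$|(\widehat P-P)F^{u^0}|\le\frac\lambda2\Gamma F^{u^0}(s,a)+\frac{4L}{\lambda n}.$$

For $j\ge1$, the function $F^{u^j}-F^{u^{j-1}}$ is determined by $u^j$ and takes values in $[0,2^{-j}]$. By Hoeffding's inequality, all these functions satisfy

$$\big|(\widehat P-P)(F^{u^j}-F^{u^{j-1}})\big|\le2^{-j}\sqrt{(j+1)L/n},$$

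except with probability $2\sum_{j\ge1}(2^Ke^{-2L})^{j+1}\le2e^{-L}$.

The right sides sum to at most $2\sqrt{L/n}\le\lambda+L/(\lambda n)$. Also $0\le F^u-F^{u^0}\le1$, so $\Gamma F^{u^0}\le2\Gamma F^u+2$. Hence every $F^u$ satisfies the second condition in (5). A union bound over actions finishes the proof. □

Next we show that the policy rarely comes near a bad state. Let $m(y,s)$ be $|A|^K$ times the probability that uniformly random actions, started from $y$ in $\widehat M$, visit $s$ at one of the times $0,\dots,K-1$. This quantity has three properties:

- It bounds the probability of that event under any policy, stationary or not.
- It does not depend on the samples at $s$.
- It satisfies $m(y,s)\le|A|^K$ and $\sum_sm(y,s)\le K|A|^K$.

Let $\beta(y)=\sum_{s\text{ bad}}m(y,s)$, and let $d$ be the occupancy of $\widehat\pi_K$ from $\rho$ in the true MDP.

**Lemma 6.** *With probability at least $1-\delta$, $\mathbb E_d\beta\le K^{-2}$.*

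PROOF. Fix $s$. Redraw its samples independently, keeping all other samples and all tolerances. Let $\widehat Q'$, $\pi'$ and $d'$ be the resulting scores, policy and occupancy. Condition on both datasets.

Under any policy, trajectories in the two estimated models can be coupled until they visit $s$. Thus $|\widehat Q(y,a)-\widehat Q'(y,a)|\le Km(y,s)$. The two policies disagree at $y$ only if, for some action, $\xi_y$ lies between its two gaps from the best score. This has probability at most $2|A|K^2m(y,s)$.

Couple trajectories $y_t$ and $y'_t$ of the two policies in $M$ until they reach a state where the policies disagree. Let $\tau$ be independent with $\Pr(\tau\ge t)=\gamma^t$. The event that $y'$ first visits $y$ at time $t$ is independent of $\xi_y$. Summing over first visits gives

$$\Pr(y_\tau\ne y'_\tau)\le2|A|K^2\sum_t\gamma^t\,\mathbb E\,m(y'_t,s)=2|A|K^2H_e\;\mathbb E_\xi\mathbb E_{d'}m(\cdot,s).$$

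Given $\xi$, the laws of $y_\tau$ and $y'_\tau$ are the state marginals of $d$ and $d'$. Since $m\le|A|^K$,

$$\mathbb E_\xi\mathbb E_dm(\cdot,s)\le3|A|^{K+1}K^2H_e\;\mathbb E_\xi\mathbb E_{d'}m(\cdot,s).$$

The right side does not depend on the original samples at $s$. Multiply by $\mathbb 1\{s\text{ bad}\}$, take expectations, and apply Lemma 5. The two datasets have the same law, so

$$\mathbb E\big[\mathbb 1\{s\text{ bad}\}\,\mathbb E_dm(\cdot,s)\big]\le18|A|^{K+2}K^2H_ee^{-L}\;\mathbb E\big[\mathbb E_dm(\cdot,s)\big].$$

Summing over $s$ gives $\mathbb E[\mathbb E_d\beta]\le18K^3|A|^{2K+2}H_ee^{-L}=\delta K^{-2}$. Markov's inequality completes the proof. □

**Proof of Theorem 3.** Work on the event of Lemma 6. Replace $R$ by $\widetilde R$ in (2) and in $\widehat Q$. This shifts each $U_t$ by a constant, and changes neither the policy nor (5). Both $\|U_1\|_\infty$ and $\mathrm{sp}(U_1)$ remain at most $K$. Let $\epsilon=\zeta+8\lambda B$.

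*Step 1: a lower bound on $U_j$.* Consider a pair $(s,\pi^*(s))$ with $s$ good, and let $G=\gamma\widehat\Gamma h$ there. By (5),

$$h-\gamma\widehat Th\le\widetilde R+\zeta+\lambda G\le2+\lambda G.$$

Inequality (4) for $\widehat T$, together with $2\lambda B\le1/2$, gives $G\le2(\gamma\widehat T(h^2)-h^2)+8B$. Put $\phi=h+2\lambda h^2$, so that $h\le\phi\le2B$. Substituting the bound on $G$ shows that, at $(s,\pi^*(s))$,

$$\widetilde R\ge\phi-\gamma\widehat T\phi-\epsilon-3B\,\mathbb 1\{s\text{ bad}\}.$$

This also holds at bad states, because $\widetilde R\ge-1$. Now follow $\pi^*$ in $\widehat M$ from $s_j=y$ and sum by parts:

$$U_j(y)\ge w_jh(y)-2B\sum_{t=j+1}^K\gamma^{t-j}v_t-\sum_{t=j}^{K-1}\gamma^{t-j}w_t\big(\epsilon+3B\Pr(s_t\text{ bad})\big).\tag{6}$$

*Step 2: two consequences.* Let $f=U_1-h$, $z=f-\gamma Tf$, and $\alpha=\epsilon+13B/K$. Taking $j=1$ in (6) gives

$$f\ge-H_e(6B/K+\epsilon)-3BK\beta.$$

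Since $(1-\gamma)\langle\rho,\beta\rangle\le\mathbb E_d\beta\le K^{-2}$, identity (3) yields

$$\mathbb E_dz\ge-\alpha.\tag{7}$$

Next apply (6) at the state $s_j$ of Lemma 4. The policy that follows the maximizing actions from $y$ and switches to $\pi^*$ at index $j$ is at a bad state, at any given index below $K$, with probability at most $\beta(y)$. Hence

$$\mathbb EU_j(s_j)\ge-2Bw_j-\big(\epsilon+3B\beta(y)\big)\sum_{t\ge j}w_t.$$

Lemma 4 now gives

$$U_0-U_1\ge-\epsilon-9B/K-3B\beta.\tag{8}$$

*Step 3: transfer to the true MDP.* Let $\psi=\gamma(\widehat T-T)U_1$ and $X=\mathbb E_d|\psi|$. On the actions of $\widehat\pi_K$ we have $\widehat Q\ge U_0-1/K$. So by (8),

$$z+\Delta=U_1-\widehat Q+\psi\le|\psi|+\epsilon+10B/K+3B\beta.$$

The right side is nonnegative, and its mean under $d$ is at most $X+\alpha$. With (7) and $\Delta\ge0$, this gives

$$\ell(\widehat\pi_K,\rho)=\mathbb E_d\Delta\le X+2\alpha,\qquad\mathbb E_d|z|=2\mathbb E_dz_+-\mathbb E_dz\le2X+3\alpha.$$

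We bound $|\psi|$ by (5) at good states, and by $K\le K\beta$ at bad states. Lemma 1 with $\|f\|_\infty\le2K$ then gives

$$X\le8\lambda B+8\lambda K(2X+3\alpha)+\zeta+\frac1K\le\alpha+\frac{2X+3\alpha}4.$$

Thus $X\le7\alpha/2$, and

$$\ell(\widehat\pi_K,\rho)\le6\alpha\le78B/K+60\lambda B+30L/(\lambda n).$$

Substituting $\lambda$ proves the theorem. □

## C. PROOF OF THEOREM 4

### C.1 Upper bound

We may assume $B\Lambda\le n$. Then $H_*\ge1$ and $B/H_*=H_*\Lambda/n=\sqrt{B\Lambda/n}$. Neither planner depends on $\delta$, so integrating their tail bounds gives the same bounds in expectation, up to constants and with $\log(1/\delta)$ removed.

*Third term smallest.* Here $H_*^2\le Bn/(K_*\log|A|)\le K_*^2$. So $K=\lceil H_*\rceil\le K_*$, and Theorem 3 gives the rate.

*Second term smallest.* Since $\log H_e\le\frac23H_e\log|A|$, we have $H_e\le3K_*$. Also $Bn\ge\log|A|$, so $K_*^3\log|A|\le8Bn$. Hence $H_e^2\Lambda\lesssim Bn$, that is, $H_e\lesssim H_*$. Apply Theorem 2 with $\gamma=\gamma_e$ and $I=\{\rho\}$, using Claim 3 of Theorem 1.

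*First term smallest.* Take $H=\min\{H_e,H_*\}$. Define $h$ and $\widetilde R$ using $\gamma_e$, and let $\widetilde V$ denote values under $\widetilde R$. Put $c=(\gamma_e-\gamma)B\le B/H_*$.

The Bellman optimality operator for $(\widetilde R,\gamma)$ maps $h$ to a function between $h-c$ and $h$. Hence $h-Hc\le\widetilde V^*_\gamma\le h$. As $Hc\le B$, this gives $B_\gamma\le2B$.

Apply Lemma 3 with $I$ the set of point masses. On its event, $W=\widetilde V^{\widehat\pi}_\gamma+H(c+\varepsilon)$ satisfies $W\ge h\ge0$. Along $\widehat\pi$ we therefore have

$$W=\widetilde R+c+\varepsilon+\gamma TW\le\widetilde R+c+\varepsilon+\gamma_eTW.$$

Iterating gives $h\le W\le\widetilde V^{\widehat\pi}_{\gamma_e}+H_e(c+\varepsilon)$. Since $h=\widetilde V^*_{\gamma_e}$, the loss is at most $c+\varepsilon$. Claim 1 of Theorem 1 gives the rate.

### C.2 Lower bound

**Gadgets.** Let $p=1/(2B)$ and $b=B/4$. A gadget has two states, $x$ and $x'$.

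- Every action at $x'$ has reward $\frac12-(1-\gamma_e+\gamma_ep)b$. It moves to $x$ with probability $p$ and otherwise stays.
- An *arm* with parameter $\theta\in[-\frac12,\frac12]$ is an action at $x$ with reward $\frac12+\gamma_e/8$. It moves to $x'$ with probability $p(1-\theta)$ and otherwise stays.

Every other action in the gadget constructions has reward $\frac12$ and leads to an unprimed state. All rewards lie in $[0,1]$. Surplus states are unreachable and lead to the initial state.

Let $h_0$ equal $-b$ on primed states and $0$ elsewhere. Then $R+\gamma_eTh_0-h_0$ equals $\frac12+\gamma_e\theta/8$ on an arm, and $\frac12$ everywhere else. Therefore

$$V^\pi_{M,\gamma_e}=H_e/2+h_0+J^\pi,\tag{9}$$

where $J^\pi$ is the value when each arm pays $\gamma_e\theta/8$ and nothing else pays.

Repeating one arm from $x$ spends a discounted fraction

$$\frac{1-\gamma_e+\gamma_ep}{1-\gamma_e+\gamma_ep(2-\theta)}\ge\frac13$$

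of the time at $x$. It therefore gives $(1-\gamma_e)|J^\pi(x)|\ge|\theta|/48$. We also use $\gamma_e^t\ge1/4$ for $t\le H_e$.

**Trees.** For $D\le H_e$ and $2\le N\le|A|^D$, take a tree of depth at most $D$ with $N$ leaves, whose inner nodes have between $2$ and $|A|$ children. The agent starts at the root, and actions at inner nodes select children deterministically. Each leaf is the state $x$ of a gadget, with $|A|-1$ arms and one action that returns to the root. This uses at most $3N$ states. A policy $S\to A$ reaches one leaf, so it uses at most one arm.

**Lemma 7.** *If also $3N\le|S|$, then $\mathcal L^*\gtrsim\min\{1,\,B/D,\,\sqrt{B\log(N|A|)/n}\}$.*

PROOF. There are $N'=N(|A|-1)\ge\sqrt{N|A|}$ arms. Let

$$\theta=\min\Big\{\tfrac12,\ 2B/D,\ \sqrt{B\log N'/(2n)}\Big\}.$$

In $M_i$, arm $i$ has parameter $\theta$ and the others have parameter $0$. In $M_0$, all have parameter $0$.

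In $M_i$, the optimal value $J^*$ is largest at the leaf of arm $i$, where it is at most $\theta H_e/8$. That leaf can be reached from any state in expected time at most $2B+D+1$. Since $1-\gamma_e^t\le t/H_e$, equation (9) bounds the span by $B/4+\theta(2B+D+1)/8\le B$.

Let $E_i$ be the event that the output policy uses arm $i$. These events are disjoint, and outside $E_i$ the loss in $M_i$ is at least $\theta/192$. One sample of arm $i$ has $\chi^2$-divergence at most $2p\theta^2=\theta^2/B$ from its law in $M_0$. Cauchy–Schwarz gives

$$\Pr\nolimits_i(E_i)^2\le\Pr\nolimits_0(E_i)\,e^{n\theta^2/B}\le\Pr\nolimits_0(E_i)\sqrt{N'}.$$

The average of $\Pr_i(E_i)$ over $i$ is thus at most $(N')^{-1/4}\le2^{-1/4}$. □

**Lemma 8.** *If $2N+1\le|S|$ and $2\le N\le H_e/(32n)$, then $\mathcal L^*\gtrsim\min\{1,\sqrt{B\log N/n}\}$.*

PROOF. Let $\theta=\min\{\frac12,\sqrt{B\log N/(2n)}\}$ and $\kappa=1/(4n)$. Take gadgets at $x_1,\dots,x_N$ and an absorbing state $x_{N+1}$, and start at $x_1$.

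At each $x_j$, choose one of the first two actions independently and uniformly to be *correct*. It is an arm with parameter $0$, except that whenever it would stay, it moves to $x_{j+1}$ with probability $\kappa$. All other actions at $x_j$ are arms with parameter $-\theta$. Equation (9) still holds and $J^*=0$, so the span is $B/4$.

We use two standard facts [18] about the affinity $\mathsf a(P,Q)=\sum\sqrt{PQ}$, which multiplies over independent samples. First, $\mathsf a^2\ge e^{-\mathrm{KL}}\ge e^{-\chi^2}$. Second, a test between two equally likely laws errs with probability at least $\mathsf a^2/4$.

The first fact, applied to the event of moving to $x'$, shows that one sample of a correct and an incorrect arm have $\mathsf a^2\ge(1-\kappa)e^{-\theta^2/B}$. Each gadget has $2n$ informative samples. Any guess of its correct action thus errs with probability at least

$$\tfrac14(1-\kappa)^{2n}e^{-2n\theta^2/B}\ge\frac1{8N}.$$

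The posterior factorizes over gadgets, so the output policy is correct in all of them with probability at most $e^{-1/8}$.

Crossing a gadget with its correct action takes expected time $2/((1-p)\kappa)\le16n$. A policy that makes an error therefore reaches its first error in expected time at most $H_e/2$, and then remains in that gadget. Its expected discount on arrival is at least $1/2$, so its loss is at least $\theta/96$. □

**Completing the proof.** Let $\Lambda_1=\min\{\log(|S||A|),\,H_e\log|A|,\,K_*\log|A|\}$. Apply Lemma 7 with

$$D=\min\{K_*,\lfloor H_e\rfloor\},\qquad N=\min\{|A|^D,\lfloor|S|/3\rfloor\}.$$

Then $\log(N|A|)\gtrsim\Lambda_1$. Either $K_*=1$ or $K_*^3\log|A|\le8Bn$, and in both cases $B/D\gtrsim\min\{1,\sqrt{B\Lambda_1/n}\}$. This proves the lower bound with $\Lambda_1$ in place of $\Lambda$.

Suppose $\Lambda_1<\Lambda$, and put $y=\min\{|S|,H_e\}$. Then $\Lambda_1=K_*\log|A|\gtrsim\log(64n)$ and $\Lambda\le\Lambda_1+\log y$. If $y\le(64n)^2$, then $\Lambda\lesssim\Lambda_1$. Otherwise Lemma 8 with $N=\lfloor y/(32n)\rfloor\ge\sqrt y$ gives the lower bound with $\log y$ in place of $\Lambda$. The larger of the two bounds suffices. □

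## D. PROOF OF THEOREM 5

For an integer $1\le D_0\le H_e$, set

$$D=\min\Big\{D_0,\Big\lfloor\frac n{256B\log|A|}\Big\rfloor\Big\},\qquad\theta=\sqrt{\frac{BD\log|A|}{8n}}.$$

Then $\theta\le1/2$ and $\theta\asymp\min\{1,\sqrt{BD_0\log|A|/n}\}$. Use the tree of Appendix C.2 with $N=|A|^D$, and give every arm parameter $-\theta$. The span is $B/4$. Any policy that uses an arm has loss at least $\theta/192$ from the root.

**A misleading leaf.** In each gadget, let $\widehat p$ and $\widehat p'$ be the estimated probabilities of moving under the first arm at $x$ and the first action at $x'$. Call the leaf *misleading* if $\widehat p\le p(1-\theta)$ and $\widehat p'\ge p$.

A binomial variable with parameters $n$ and $q>1/n$ is at least its mean with probability greater than $1/4$ [19]. Hence $\Pr(\widehat p'\ge p)\ge1/4$. Applied to the number of stays, the same fact shows that $\widehat p\le p(1-\theta)$ would have probability at least $1/4$ under parameter $+\theta$.

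The one-sample $\chi^2$-divergence of parameter $+\theta$ from $-\theta$ is at most $8\theta^2/B$. By Cauchy–Schwarz, $\Pr(\widehat p\le p(1-\theta))\ge e^{-8n\theta^2/B}/16$. So the leaves are independently misleading, each with probability at least $|A|^{-D}/64$.

By Chernoff's bound, the probability that some gadget has $\widehat p'<p/2$ is at most $|A|^De^{-n/(16B)}\le2^{-15}$. Let $E$ be the event that a misleading leaf exists and every $\widehat p'\ge p/2$. Then

$$\Pr(E)\ge1-e^{-1/64}-2^{-15}>0.01.$$

Work on $E$, and replace $R$ by $\bar R=R-\frac12$, which changes no decisions. Let $\pi_0$ go to a misleading leaf and then use its first arm and the first action at $x'$. Since $h_0\le0$, for every $\gamma\le\gamma_e$ we have along $\pi_0$

$$\bar R+\gamma\widehat Th_0-h_0\ge\frac\theta{16}\,\mathbb 1\{\text{the action is an arm}\}.\tag{10}$$

**Proof of Claim 1.** Take $D_0=\lfloor H_e\rfloor$. For $\gamma>0$, inequality (10) shows that $\pi_0$ has positive value at the root in $\widehat M$. A policy that uses no arm has value zero, so $\pi^*_{\widehat M,\gamma}$ uses an arm. It also does so for $\gamma=0$, because arms have the largest immediate reward at each leaf. On $E$, every $\gamma$ therefore has loss at least $\theta/192$. □

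**Proof of Claim 2.** We first obtain the term $B/K$ from a separate MDP. Take a deterministic cycle $0,1,\dots,2K-1$, starting at $0$. Every action advances, except that at state $0$ all actions but the first stay put. The reward is $\frac12$ at the first $K$ states and $\frac12-u$ at the rest, where $u=\frac12\min\{1,B/K\}$.

The span is at most $uK\le B$. All actions tie in $\widehat Q(0,\cdot)$, so $\widehat\pi_K$ advances. Its loss is $u\gamma_e^K/(1+\gamma_e^K)\ge u/5$. This also settles the case $K<8$.

For $K\ge8$, return to the tree with $D_0=\lfloor K/4\rfloor$. Once $\pi_0$ reaches its leaf in $\widehat M$, it is at $x$ with probability at least $1/2$ at every later time, because $\widehat p\le p\le\widehat p'$ and $p\le1/2$. At least $K/8$ indices satisfy $D<t\le K/2$, and each has $\gamma_e^{t-1}w_t\ge1/16$. Sum (10) by parts with these weights. The terms in $h_0$ contribute a nonnegative amount, so

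$$U_1(\text{root})\ge\theta K/4096.$$

Avoiding all arms shows that $U_j\ge0$ at unprimed states. At primed states it gives $U_j\ge-2Bw_j$, since $\bar R\ge-\frac12$ and the expected stay in $\widehat M$ is at most $4B$. By Lemma 4, every unprimed state satisfies

$$U_0-U_1\ge(2U_1-9B)/K.$$

Suppose $\widehat\pi_K$ uses no arm. It then follows a cycle through the root on which $\bar R=0$. At a state $y$ that maximizes $U_1$ on this cycle,

$$U_0(y)-1/K\le\widehat Q(y,\widehat\pi_K(y))\le U_1(y).$$

It follows that $U_1(\text{root})\le U_1(y)\le5B$, and so $\theta\le20480B/K$.

Consequently, if $\theta>20480B/K$, the tree gives loss at least $\theta/192$ on $E$. Otherwise the deterministic cycle already gives loss $\gtrsim\theta$. In either case, the worse of the two MDPs proves the claim. □
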